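\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\defeq}{\triangleq}
\newcommand{\TS}{\textnormal{\textsc{TS}}}
\newcommand{\FH}{\textnormal{\textsc{Irs.FH}}}
\newcommand{\VZ}{\textnormal{\textsc{Irs.V-Zero}}}
\newcommand{\VE}{\textnormal{\textsc{Irs.V-EMax}}}

\title{\textsf{\textbf{A Short Proof of the Suboptimality Bounds\\
for Information Relaxation Sampling}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-horizon Bayesian multi-armed bandit, for which Min, Maglaras and
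Moallemi bound the suboptimality gaps of Thompson sampling and of two policies derived from
information relaxations. We give a short, self-contained proof of their theorem, with
slightly smaller bounds. Each policy's simulation assigns a score to every arm. One
telescoping sum shows that the scores of the selected arms cannot much exceed the rewards,
however the arms are selected. The scores in turn control the performance bounds, because an
extra observation does not lower these bounds on average. The proof needs no confidence
intervals and never compares the policy's action with that of a clairvoyant. We also shorten
the proof that the performance bounds are ordered.
\end{abstract}

\section{Introduction}

Sampling from the posterior has been used to choose among unknown alternatives since
\citet{Thompson33}. In a Bayesian multi-armed bandit (MAB), Thompson sampling (\TS) pulls
each arm with the posterior probability that it is the best one. \citet{Russo14} turned this
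probability matching into a regret analysis, by showing that it transfers to \TS{} the
guarantees obtainable from confidence intervals.

\citet{Min21} combined posterior sampling with the information relaxations of
\citet{Brown10}. Their \emph{information relaxation sampling} (IRS) framework pairs each
penalty function with a policy and with an upper bound on the optimal value. Their main
result (Theorem~3 there) bounds the gap between the two by an explicit quantity of order
$\sqrt{KT\log T}$, for $K$ arms and $T$ periods. It covers \TS{} and two policies that take
the horizon into account, \FH{} and \VZ. \citet{Jeong24} give an analogue for budgeted
bandits.

The original proof follows \citet{Russo14}. It decomposes the gap through the Q-values of a
clairvoyant dynamic program, describes the penalties recursively with a shift operator,
derives a generalized form of probability matching, and constructs confidence intervals for
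each policy. We dispense with these four steps. Specifically,
\begin{enumerate}
\item we reduce the theorem to two facts that hold for \emph{every} selection rule: a bound on
the cost of selecting from a simulation, and a monotonicity property of the performance bounds;
\item we obtain all three inequalities with no loss in any term, and under every
tie-breaking rule;
\item and we avoid three steps of the original argument that do not hold as written
(see the end of \S\ref{s-analysis}).
\end{enumerate}

Several ingredients come from earlier work. Comparing the sampled value of the chosen action
with its true value is the ``regret equivalence'' of \citet{Osband13}. The sub-Gaussian
estimate of Lemma~\ref{lem-mgf}, the use of Doob's inequality for \VZ, and the integral
comparison that produces the lower-order term are from \citet{Min21}; we include their proofs.
Our decreasing thresholds imitate the optimal stopping recursion of \citet{Moser56}.
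\citet{Sellke20} used a correlation inequality to obtain a submartingale associated with \TS,
and we use one in the same spirit. Related monotonicity results for the optimal value of
exponential family bandits appear in \citet{Yu11}.

\section{Finite-horizon Bayesian Multi-armed Bandit}

\subsection{Problem}\label{ss-problem}

There are $T$ periods and $K$ independent arms. We take $K\ge2$, since every gap below is
zero when $K=1$. Arm $a$ has a parameter $\theta_a$, drawn from a prior described by a belief
$y_a$. Given $\theta_a$, its successive pulls yield i.i.d.\ rewards
$R_{a,1},R_{a,2},\ldots$ with mean $\mu_a$. We write $\E_\y$ for expectation under
$\y=(y_1,\ldots,y_K)$ and assume that rewards are integrable. The posterior means
\[
\hat\mu_{a,n}\defeq\E_\y[\mu_a\mid R_{a,1},\ldots,R_{a,n}],\qquad
\hat\mu_{a,\infty}\defeq\mu_a,
\]
form a martingale in $n$.

\textbf{Policy.}
In period $t$ a policy selects an arm $A_t$, using the history $\F_{t-1}$ and its own
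randomization. Observing the reward $r$ changes the belief from $\y_{t-1}$ to
$\y_t=\U(\y_{t-1},A_t,r)$ by Bayes' rule, with $\y_0=\y$. Let $N_t(a)$ be the number of pulls
of $a$ in the first $t$ periods, and let $m_{t,a}\defeq\hat\mu_{a,N_{t-1}(a)}$ be its posterior
mean at the start of period $t$. The expected total reward of a policy $\pi$ is
\begin{equation}\label{e-value}
V(\pi,T,\y)=\sum_{t=1}^T\E[m_{t,A_t}].
\end{equation}

\subsection{Natural Exponential Family}\label{ss-nef}

In the main theorem, the rewards of arm $a$ have law
$e^{\theta_a r-\psi_a(\theta_a)}h_a(dr)$ for a reference measure $h_a$. The belief
$y_a=(\xi_a,\nu_a)$, with $\nu_a>0$, stands for the probability density on $\R$ proportional
to $e^{\xi_a\theta-\nu_a\psi_a(\theta)}$.\footnote{The parameter ranges over all of $\R$, as
in the proof of \citet{Min21}. For an open natural parameter space this follows from the
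hypothesis $\psi_a''\le L$ below, because $\psi_a$ would diverge at a finite endpoint.}
A reward $r$ updates the belief to $(\xi_a+r,\nu_a+1)$, and \citep{Diaconis79}
\begin{equation}\label{e-nef}
\mu_a=\psi_a'(\theta_a),\qquad
\hat\mu_{a,n}=\frac{\xi_a+R_{a,1}+\cdots+R_{a,n}}{\nu_a+n}.
\end{equation}

\section{Information Relaxation Sampling}\label{s-irs}

We need only the explicit form of the three bounds and policies, and not the penalties from
which they are derived.

\textbf{Performance bounds.}
For $0\le n\le\infty$ let $f_n(\y)\defeq\E_\y[\max_a\hat\mu_{a,n}]$. Then
\begin{gather}
W^\TS(T,\y)\defeq Tf_\infty(\y),\qquad W^\FH(T,\y)\defeq Tf_{T-1}(\y),\nonumber\\
W^\VZ(T,\y)\defeq
\E_\y\Big[\max_{n_1+\cdots+n_K=T}\ \sum_{a=1}^K\sum_{i=0}^{n_a-1}\hat\mu_{a,i}\Big],
\label{e-alloc}
\end{gather}
where the $n_a$ are nonnegative integers. We call the maximization in \eqref{e-alloc} the
\emph{allocation problem} with $T$ pulls.

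\textbf{Policies.}
In period $t$ each policy simulates fresh parameters and rewards from the belief $\y_{t-1}$.
Let $\tilde\mu_{a,n}$ be the posterior means along this simulation, so that
$\tilde\mu_{a,0}=m_{t,a}$. The policy $\pi^\TS$ pulls an arm maximizing
$\tilde\mu_{a,\infty}$, and $\pi^\FH$ pulls an arm maximizing $\tilde\mu_{a,T-t}$. The policy
$\pi^\VZ$ solves the simulated allocation problem with $T-t+1$ pulls and selects an arm with
$n_a\ge1$. \citet{Min21} suggest an arm with the largest $n_a$; we allow any choice.

\section{Analysis}\label{s-analysis}

Define
\[
D_\infty\defeq\frac{K}{\sqrt\nu}+2\sqrt{KT},\qquad
D_T\defeq\frac{K}{\sqrt\nu}+2\sqrt{KT}-\frac13\sqrt{\frac TK}.
\]

\begin{theorem}[Suboptimality gap]\label{thm-main}
In the setting of \S\ref{ss-nef}, suppose that $\psi_a''\le L$ and $\nu_a=\nu$ for every arm.
For all $T\ge2$,
\begin{align}
W^\TS(T,\y)-V(\pi^\TS,T,\y)&\le\sqrt{2L\log(T+1)}\;D_\infty,\label{e-ts}\\
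W^\FH(T,\y)-V(\pi^\FH,T,\y)&\le2\sqrt{2L\log T}\;D_T,\label{e-fh}\\
W^\VZ(T,\y)-V(\pi^\VZ,T,\y)&\le\sqrt{2L\log T}\;D_T.\label{e-vz}
\end{align}
Moreover, \eqref{e-fh} remains true with the larger quantity $W^\TS$ in place of $W^\FH$.
\end{theorem}

Theorem~3 of \citet{Min21} has the same hypotheses, and its right-hand sides are
\[
2\sqrt{L/\nu}+2\sqrt{2L\log T}\,D_\infty,\qquad
2\sqrt{L/\nu}+2\sqrt{2L\log T}\,D_T,\qquad
\sqrt{L/\nu}+\sqrt{2L\log T}\,D_T.
\]
Since $\log(T+1)\le4\log T$, it follows from Theorem~\ref{thm-main}.

The proof, given in Appendix~\ref{s-proofs}, rests on two propositions. Define the
\emph{score} of arm $a$ in period $t$ by
\[
X_{t,a}\defeq
\begin{cases}
\tilde\mu_{a,\infty}&\text{for }\TS,\\
\tilde\mu_{a,T-t}&\text{for }\FH,\\
\max_{0\le n\le T-t}\tilde\mu_{a,n}&\text{for }\VZ.
\end{cases}
\]

\begin{proposition}[Cost of selection]\label{prop-select}
Under the hypotheses of Theorem~\ref{thm-main}, let $A_t$ be chosen from the history and the
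current simulation by any rule. Then $\sum_{t=1}^T\E[X_{t,A_t}-m_{t,A_t}]$ is at most
$\sqrt{2L\log(T+1)}\,D_\infty$ for the \TS{} score, and at most $\sqrt{2L\log T}\,D_T$ for the
other two scores.
\end{proposition}

\begin{proposition}[Value of an observation]\label{prop-info}
In the setting of \S\ref{ss-nef}, let $F$ be $f_n$ with $0\le n\le\infty$, or
$W^\VZ(h,\cdot)$ with $h\ge0$. Under any policy, $\E[F(\y_t)]$ is nondecreasing in $t$.
\end{proposition}

The idea behind Proposition~\ref{prop-select} is that an arm's score is redrawn at most $T$
times between two pulls. Waiting for a lucky draw therefore gains about $\sqrt{2\log T}$
posterior standard deviations per pull at most. By \eqref{e-value}, it then remains to compare
each performance bound with the total score, and Proposition~\ref{prop-info} does this in a
few lines.

\textbf{Comparison with the original proof.}
This route also bypasses three difficulties in the appendix of \citet{Min21}.
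\begin{enumerate}
\item The expected overshoot of the clairvoyant's arm above its confidence bound is factored
there as if the arm were independent of the overshoots. Summing over the arms instead
multiplies that term by $K$. Our decreasing thresholds avoid this loss.
\item The \FH{} penalty is treated as recursive. However, it involves $\hat\mu_{a,T-1}$, whereas
the policy simulates $\hat\mu_{a,N_{t-1}(a)+T-t}$. We account for the shrinking horizon in
\eqref{e-shortfall}.
\item For \VZ, the loss from pulling $a$ is bounded there by
$\max_n\hat\mu_{a^*,n}-\hat\mu_{a,0}$, where $a^*$ is the clairvoyant's arm. With three
periods and posterior means $(1,-1,-1)$ and $(0,0,0)$, the optimal allocation is $(1,2)$, and
the suggested rule gives $a^*=2$. Pulling arm~1 loses nothing, yet the bound equals $-1$.
Proposition~\ref{prop-info} replaces this step.
\end{enumerate}

\section{Extensions}\label{s-ext}

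The companion result of \citet[Theorem~2]{Min21}, which orders the performance bounds, can
also be proved briefly. It is not needed for Theorem~\ref{thm-main}. It involves a fourth
bound,
\[
W^\VE(T,\y)\defeq\E_\y\Big[\max_{a_1,\ldots,a_T}\sum_{t=1}^T
\Big(m_{t,a_t}+(T-t)\big(f_\infty(\y_{t-1})-f_\infty(\y_t)\big)\Big)\Big],
\]
where the beliefs and means are computed along the sequence $a_1,\ldots,a_T$.

\begin{theorem}[Ordering of the bounds]\label{thm-order}
In the general setting of \S\ref{ss-problem}, $W^\TS\ge W^\FH\ge W^\VZ$ and $W^\TS\ge W^\VE$.
\end{theorem}

The substantial part is $W^\FH\ge W^\VZ$. It was originally obtained from a variant of
Jensen's inequality, two corollaries, and an interpolation over arms and pulls. In
Appendix~\ref{s-proofs-ext} we pass to a concave majorant, as in the ironing of
\citet{Myerson81}, after which the ordinary Jensen inequality suffices.

\section{Conclusion}

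\textbf{Role of the policy.}
The proof uses little about the IRS policies. For \TS{} and \FH, the selected arm has the
largest score. For \VZ, deleting the selected arm's last pull from the simulated allocation
costs at most its score. Everything else holds for arbitrary selection rules.

\textbf{Role of the model.}
The exponential family supplies sub-Gaussian posterior means in
Proposition~\ref{prop-select}. In Proposition~\ref{prop-info}, it makes rewards increase with
the parameter and posterior means increase with the rewards.

\begin{thebibliography}{99}\small

\bibitem[Blackwell and Dubins(1963)]{Blackwell63}
D.~Blackwell and L.~E. Dubins. A converse to the dominated convergence theorem.
\emph{Illinois Journal of Mathematics}, 7:508--514, 1963.

\bibitem[Brown et~al.(2010)]{Brown10}
D.~B. Brown, J.~E. Smith, and P.~Sun. Information relaxations and duality in stochastic
dynamic programs. \emph{Operations Research}, 58:785--801, 2010.

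\bibitem[Desai et~al.(2012)]{Desai12}
V.~V. Desai, V.~F. Farias, and C.~C. Moallemi. Bounds for Markov decision processes. In
\emph{Reinforcement Learning and Approximate Dynamic Programming for Feedback Control}.
Wiley--IEEE Press, 2012.

\bibitem[Diaconis and Ylvisaker(1979)]{Diaconis79}
P.~Diaconis and D.~Ylvisaker. Conjugate priors for exponential families.
\emph{Annals of Statistics}, 7:269--281, 1979.

\bibitem[Esary et~al.(1967)]{Esary67}
J.~D. Esary, F.~Proschan, and D.~W. Walkup. Association of random variables, with
applications. \emph{Annals of Mathematical Statistics}, 38:1466--1474, 1967.

\bibitem[Harris(1960)]{Harris60}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process.
\emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem[Jeong and Min(2024)]{Jeong24}
W.~Jeong and S.~Min. Improving Thompson sampling via information relaxation for budgeted
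multi-armed bandits. arXiv:2408.15535, 2024.

\bibitem[Min et~al.(2021)]{Min21}
S.~Min, C.~Maglaras, and C.~C. Moallemi. Thompson sampling with information relaxation
penalties. arXiv:1902.04251, revision of March 2021. Other versions appeared in
\emph{NeurIPS} (2019) and \emph{Management Science} (2025). Our theorem numbers and comments
on proofs refer only to the March 2021 revision.

\bibitem[Moser(1956)]{Moser56}
L.~Moser. On a problem of Cayley. \emph{Scripta Mathematica}, 22:289--292, 1956.

\bibitem[Myerson(1981)]{Myerson81}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research},
6:58--73, 1981.

\bibitem[Osband et~al.(2013)]{Osband13}
I.~Osband, D.~Russo, and B.~Van Roy. (More) efficient reinforcement learning via posterior
sampling. arXiv:1306.0940, 2013.

\bibitem[Russo and Van Roy(2014)]{Russo14}
D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling.
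\emph{Mathematics of Operations Research}, 39:1221--1243, 2014.

\bibitem[Sellke and Slivkins(2020)]{Sellke20}
M.~Sellke and A.~Slivkins. The price of incentivizing exploration: a characterization via
Thompson sampling and sample complexity. arXiv:2002.00558, 2020.

\bibitem[Thompson(1933)]{Thompson33}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the
evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.

\bibitem[Yu(2011)]{Yu11}
Y.~Yu. Structural properties of Bayesian bandits with exponential family distributions.
arXiv:1103.3089, 2011.

\end{thebibliography}

\appendix

\section{Proofs for \S\ref{s-analysis}}\label{s-proofs}

\subsection{Preliminary Lemmas}

We use two classical inequalities. \emph{Doob's inequality} states that a nonnegative
submartingale $Y_0,\ldots,Y_k$ satisfies $\PR[\max_iY_i\ge1]\le\E Y_k$. \emph{Harris's
inequality} \citep{Harris60,Esary67} states that $\E[\phi\chi]\ge\E\phi\,\E\chi$ when $\phi$
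and $\chi$ are coordinatewise nondecreasing functions of finitely many independent real
random variables, with $\phi$ integrable and $\chi$ bounded.\footnote{For one variable $U$
with an independent copy $U'$, expand $\E[(\phi(U)-\phi(U'))(\chi(U)-\chi(U'))]\ge0$. The
general case follows by integrating out one variable at a time.}

\begin{lemma}[Sub-Gaussian posterior means]\label{lem-mgf}
If an arm has belief $(\xi,\nu)$ and $\psi''\le L$, then for $\lambda\in\R$ and
$0\le n\le\infty$,
\[
\E\,e^{\lambda(\hat\mu_n-\hat\mu_0)}
\le\exp\Big\{\frac{L\lambda^2}{2}\Big(\frac1\nu-\frac1{\nu+n}\Big)\Big\}.
\]
In particular, expanding at $\lambda=0$ gives $\operatorname{Var}(\mu)\le L/\nu$.
\end{lemma}

\begin{proof}
We have $\psi(\theta+s)\le\psi(\theta)+s\psi'(\theta)+Ls^2/2$. With $s=-\lambda/\nu$, this
says that the prior density $p$ satisfies
\[
e^{\lambda(\psi'(\theta)-\xi/\nu)}\,p(\theta)\le e^{L\lambda^2/(2\nu)}\,p(\theta-\lambda/\nu).
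\]
Integrating over $\theta$ proves the case $n=\infty$. For finite $n$, take
$s=\lambda/(\nu+n)$, so that $\lambda(\hat\mu_n-\hat\mu_0)=s\sum_{i=1}^n(R_i-\hat\mu_0)$.
Since $\E[e^{sR_i}\mid\theta]=e^{\psi(\theta+s)-\psi(\theta)}\le e^{s\mu+Ls^2/2}$,
\[
\E\,e^{\lambda(\hat\mu_n-\hat\mu_0)}\le e^{nLs^2/2}\,\E\,e^{ns(\mu-\hat\mu_0)}
\le e^{Ls^2(n+n^2/\nu)/2},
\]
which is the stated bound.
\end{proof}

\begin{lemma}[Overshoot of a maximum]\label{lem-max}
For a martingale $M_0,\ldots,M_k$, $\lambda>0$ and $u\in\R$,
\[
\E\big(\max_iM_i-u\big)^+\le\frac{2}{e\lambda}\,\E\,e^{\lambda(M_k-u)}.
\]
\end{lemma}

\begin{proof}
Doob's inequality for the submartingale $(1+\lambda(M_i-x))^+$ gives the classical bound
$\PR[\max_iM_i\ge x]\le\E(1+\lambda(M_k-x))^+$ \citep[cf.][]{Blackwell63}. Integrating over
$x\ge u$ yields
\[
\E\big(\max_iM_i-u\big)^+\le\frac1{2\lambda}\,\E\Big[\big((1+\lambda(M_k-u))^+\big)^2\Big].
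\]
Now use $(1+s)^+\le2e^{(s-1)/2}$, which follows from $1+w\le e^w$ at $w=(s-1)/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-select}}

Put $(J,H)=(T,\infty)$ for the \TS{} score and $(J,H)=(T-1,T)$ for the other two. In the latter
cases $X_{T,a}=m_{T,a}$, so only the periods $t\le J$ contribute. Let
\[
\lambda\defeq\sqrt{2\log(J+1)},\qquad
\sigma_n\defeq\sqrt{\frac L{\nu+n}-\frac L{\nu+H}},\qquad
Z_{t,a}\defeq\frac{X_{t,a}-m_{t,a}}{\sigma_{N_{t-1}(a)}}.
\]
We must show that the sum is at most $\lambda\sqrt L\,D_H$.

\textbf{Thresholds.}
Let $(c_0,\ldots,c_J)\defeq(J+1,J,\ldots,2,2/e)$ and $u_t\defeq\lambda^{-1}\log((J+1)c_t)$.
Then $\lambda=u_0>\cdots>u_J>0$. Moreover, $2/(ec_t)\le\log(c_{t-1}/c_t)$ for $1\le t\le J$.
This is an equality for $t=J$. For $t<J$ it holds because
$\log(1+1/c)\ge1/c-1/(2c^2)\ge3/(4c)$ when $c\ge2$, and $3/4>2/e$.

Given $\F_{t-1}$, the variable $Z_{t,a}$ is at most the maximum of a finite martingale whose
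last term $M$ satisfies $\E[e^{\lambda M}\mid\F_{t-1}]\le e^{\lambda^2/2}=J+1$. This is
Lemma~\ref{lem-mgf} for the current belief, together with $N_{t-1}(a)+T-t\le T$ in the case
$H=T$. (For \TS{} and \FH, a martingale with a single term will do.) By Lemma~\ref{lem-max},
\begin{equation}\label{e-overshoot}
\E\big[(Z_{t,a}-u_t)^+\mid\F_{t-1}\big]\le\frac{2}{e\lambda c_t}\le u_{t-1}-u_t.
\end{equation}

\textbf{Telescoping.}
Whichever arm is selected,
\[
X_{t,A_t}-m_{t,A_t}\le u_t\,\sigma_{N_{t-1}(A_t)}
+\sum_a\sigma_{N_{t-1}(a)}\,(Z_{t,a}-u_t)^+.
\]
Let $B_t\defeq\sum_a\sum_{n=N_t(a)}^{N_J(a)}\sigma_n$. On every path,
$\sigma_{N_{t-1}(A_t)}=B_{t-1}-B_t$ and $\sum_a\sigma_{N_{t-1}(a)}\le B_{t-1}$. Using first
\eqref{e-overshoot} and then these two relations, we get
\begin{align*}
\E[X_{t,A_t}-m_{t,A_t}]
&\le\E\Big[u_t\,\sigma_{N_{t-1}(A_t)}+(u_{t-1}-u_t)\sum_a\sigma_{N_{t-1}(a)}\Big]\\
&\le\E[u_{t-1}B_{t-1}-u_tB_t].
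\end{align*}
The sum over $t\le J$ is therefore at most $\lambda\,\E B_0$.

\textbf{Counting pulls.}
The function $G(x)\defeq2\sqrt x-x^{3/2}/(3H)$ is increasing and concave on $[0,T]$. For
$1\le n\le T$,
\[
\frac{\sigma_n}{\sqrt L}\le\sqrt{\frac1n-\frac1H}\le\frac1{\sqrt n}-\frac{\sqrt n}{2H}
=G'(n)\le G(n)-G(n-1).
\]
Since $\sigma_0\le\sqrt{L/\nu}$ and $\sum_aN_J(a)\le T$, concavity gives
\[
\frac{B_0}{\sqrt L}\le\frac K{\sqrt\nu}+\sum_aG(N_J(a))
\le\frac K{\sqrt\nu}+K\,G(T/K)=D_H. \tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop-info}}

Given $\F_{t-1}$ and $A_t$, the next reward has its predictive law under $\y_{t-1}$. It thus
suffices to show that $\E_\y[F(\U(\y,a,R_{a,1}))]\ge F(\y)$ for every belief $\y$ and arm $a$.
By the tower property, the left side is given by the formula for $F(\y)$ with the sequence of
arm $a$ \emph{shifted}, that is, with each $\hat\mu_{a,i}$ replaced by $\hat\mu_{a,i+1}$.

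For $F=f_\infty$ the shift changes nothing. For $F=f_n$ with $n$ finite, apply Jensen's
inequality conditionally on the first $n$ rewards of every arm.

For $F=W^\VZ(h,\cdot)$, let $n^*$ be the smallest number of pulls that arm $a$ receives in an
optimal allocation for the unshifted problem. The shift changes the value of such an
allocation by
\[
\sum_{j=0}^{h-1}(\hat\mu_{a,j+1}-\hat\mu_{a,j})\,\mathbf 1\{n^*>j\},
\]
so it is enough to show that each term has nonnegative expectation.

Condition on the other arms and on $R_{a,1},\ldots,R_{a,j}$. We have $n^*>j$ exactly when the
best allocation with $n_a>j$ is strictly better than the best with $n_a\le j$. The value of the
latter is now fixed. By \eqref{e-nef}, the value of the former is nondecreasing in
$R_{a,j+1},\ldots,R_{a,h}$. Hence both $\mathbf 1\{n^*>j\}$ and
$\hat\mu_{a,j+1}-\hat\mu_{a,j}$ are nondecreasing in these rewards.

Realize these rewards as $R_{a,i}=Q(\theta_a,U_i)$, where $Q(\theta,\cdot)$ is the quantile
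function of the reward law, $\theta_a$ has its posterior law, and the $U_i$ are uniform
variables independent of one another and of $\theta_a$. The function $Q$ is nondecreasing in
$\theta$ as well, because the likelihood ratio of $\theta'>\theta$ is proportional to the
increasing function $e^{(\theta'-\theta)r}$. Both factors are therefore nondecreasing
functions of the independent variables $\theta_a,U_{j+1},\ldots,U_h$. The martingale increment
has conditional mean zero, so by Harris's inequality the product has nonnegative conditional
mean. \qed

\subsection{Proof of Theorem~\ref{thm-main}}

Let $S\defeq\sum_{t=1}^T\E[X_{t,A_t}]$ be the expected total score of the policy under
consideration. By \eqref{e-value}, Proposition~\ref{prop-select} bounds $S-V$. It remains to
bound $W-S$.

\textbf{(1) Thompson sampling.}
By Proposition~\ref{prop-info}, $\E[X_{t,A_t}]=\E f_\infty(\y_{t-1})\ge f_\infty(\y)$. Thus
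$W^\TS\le S$, which gives \eqref{e-ts}.

\textbf{(2) IRS.FH.}
In the same way, $\E[X_{t,A_t}]=\E f_{T-t}(\y_{t-1})\ge f_{T-t}(\y)$. By Lemma~\ref{lem-mgf},
the posterior variance of $\mu_a$ after $n$ rewards is at most $L/(\nu+n)$. Hence
\[
f_\infty(\y)-f_n(\y)\le\E_\y\max_a|\mu_a-\hat\mu_{a,n}|
\le\Big(\sum_a\E_\y\big[(\mu_a-\hat\mu_{a,n})^2\big]\Big)^{1/2}\le\sqrt{\frac{KL}{\nu+n}}.
\]
Summing over $0\le n<T$, we obtain
\begin{equation}\label{e-shortfall}
W^\TS-S\le\sqrt L\,\big(\sqrt{K/\nu}+2\sqrt{KT}\big)\le\sqrt{2L\log T}\;D_T,
\end{equation}
because $D_T\ge K/\sqrt\nu+\frac{11}6\sqrt{KT}$ for $K\ge2$, and
$\sqrt{2\log2}>\frac{12}{11}$. This proves \eqref{e-fh} with $W^\TS$ on the left, and
$W^\FH\le W^\TS$ by Jensen's inequality.

\textbf{(3) IRS.V-Zero.}
Write $W=W^\VZ$. Deleting the last pull of $A_t$ from the simulated optimal allocation costs
at most $X_{t,A_t}$ and leaves an allocation of $T-t$ pulls. Together with
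Proposition~\ref{prop-info}, this gives
\[
\E\,W(T-t+1,\y_{t-1})-\E[X_{t,A_t}]\le\E\,W(T-t,\y_{t-1})\le\E\,W(T-t,\y_t).
\]
Summing over $t$ and using $W(0,\cdot)=0$ yields $W(T,\y)\le S$, which gives \eqref{e-vz}. \qed

\section{Proofs for \S\ref{s-ext}}\label{s-proofs-ext}

\begin{proof}[Proof of Theorem~\ref{thm-order}]
As above, $W^\TS\ge W^\FH$ is Jensen's inequality.

To compare $W^\VZ$ with $W^\FH$, take the arms one at a time, and replace all the payoffs
$\hat\mu_{a,i}$ of arm $a$ in \eqref{e-alloc} by $\hat\mu_{a,T-1}$. After $K$ steps we reach
$W^\FH$, so we show that no step lowers the expectation. Condition on the other arms, and let
$C_n$ be their best total payoff from $T-n$ pulls. Let $\bar C$ be the least concave majorant
of $C$ on $\{0,\ldots,T\}$, so that $d_i\defeq\bar C_i-\bar C_{i+1}$ is nondecreasing. For any
reals $x_0,\ldots,x_{T-1}$,
\[
\max_n\Big\{C_n+\sum_{i<n}x_i\Big\}\le\max_n\Big\{\bar C_n+\sum_{i<n}x_i\Big\}
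\le\bar C_0+\sum_{i<T}(x_i-d_i)^+.
\]
Both inequalities are equalities when the $x_i$ are all equal: an affine function above $C$ is
also above $\bar C$, and the positive terms $x_i-d_i$ then come first. The claim now follows
from $\E(\hat\mu_{a,i}-d_i)^+\le\E(\hat\mu_{a,T-1}-d_i)^+$, which is Jensen's inequality for
the martingale $\hat\mu_{a,\cdot}$.

For $W^\VE$ we write out the supersolution argument that \citet{Min21} take from
\citet{Desai12}. Since $m_{t,a}\le f_\infty(\y_{t-1})$, the $t$-th summand is at most
$(T-t+1)f_\infty(\y_{t-1})-(T-t)f_\infty(\y_t)$. These terms add up to
$Tf_\infty(\y)=W^\TS$ for every action sequence.
\end{proof}

\end{document}
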